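# QUID: Queries and Unique Information in Diffusion Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is trained to undo one kind of noise and is then used as a prior for data corrupted in some other way. This reuse is known to be exponentially hard for certain measurements. We ask for its exact price for an arbitrary pair of noising process and measurement, and answer the question for words of length $d$ over a finite alphabet. The answer covers masking, uniform and Gaussian diffusions, the last with matrix-valued schedules, and every memoryless measurement channel. Posterior sampling takes exactly $\exp(dE+o(d))$ denoiser calls. Here $E$ is the *unique information* of Bertschinger, Rauh, Olbrich, Jost and Ay, taken between the measurement and the noise level that is equally informative. The upper bound is a particle method that works for every prior and needs only polynomial accuracy. The lower bound is unconditional and applies to every adaptive algorithm. It follows that polynomially many calls suffice exactly when the measurement is equivalent to a training noise level. Masked diffusion over $q$ letters solves every such inverse problem in $q^{d/4+o(d)}$ calls, and for square $q$ no noising process has a smaller worst-case exponent. The theorem also gives the numerical value of unique information an exact operational meaning.

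## 1 Introduction

A pretrained diffusion model supplies a denoiser for a family of noisy versions $U_t$ of the data $X$. In an inverse problem we instead observe $Y$, the output of another channel, and want a sample of $X$ given $Y$. One can always draw unconditional samples until one of them explains the observation, at exponential cost. Gupta et al. [9] showed that exponential cost is sometimes unavoidable, under a cryptographic assumption. This leaves three questions. Which measurements are hard? What is the best exponent for a given measurement? Which noising process should be used for training when the measurement is not known in advance?

A single quantity answers all three. Fix a law $\pi$ for one letter $X$. A *coupling* of two channels $U$ and $Y$ is a joint conditional law of $(U,Y)$ given $X$ with the prescribed marginals. The unique information [2] of $U$ with respect to $Y$ is

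$$\mathrm{UI}(U\setminus Y)=\min_{\text{couplings}} I(X;U\mid Y).$$

Our central quantity is

$$E(\pi)=\max_{0\le t\le1}\ \min\{\mathrm{UI}(U_t\setminus Y),\ \mathrm{UI}(Y\setminus U_t)\}. \tag{1}$$

The first term is the cost of guessing a noisy state from the observation. The second is the cost of steering the denoiser from that state toward the observation.

**Contributions.**

1. **An exact exponent (§3.2).** The query complexity is $\exp(dE(\pi)+o(d))$ for priors with letter frequencies $\pi$. For unrestricted priors the exponent is $\sup_\pi E(\pi)$.
2. **An optimal sampler (§3.3).** It guesses noisy states through the optimal coupling, scores them by the model's likelihood, and denoises them with a particle filter. It needs no mixing, smoothness or independence assumption on the prior.
3. **A matching lower bound (§3.4).** The bound holds for exponentially accurate denoisers, even if each call also returns a sample from the full denoising posterior.
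4. **Consequences for noise design (§3.5).** We obtain a polynomial-versus-exponential dichotomy, the minimax optimality of masking, and an operational characterization of unique information.

## 2 Related Work

**Hardness of posterior sampling.** For $m$ noisy linear measurements, Gupta et al. [9] analyze rejection sampling. They also prove a $2^{\Omega(m)}$ time lower bound for an inpainting instance, assuming exponentially hard one-way functions. On that instance their two exponents differ by a factor of order $\log\log d$. Bruna and Han [3] and Moitra, Risteski and Rohatgi [13] prove hardness for worst-case quadratic tilts and identify tractable cases. These results concern Gaussian diffusions with efficiently computable scores, and they allow dense operators. We count queries and require a memoryless channel on finite letters. In return we get the exact constant, for every such channel, without a complexity assumption. Hiding information from queries outside a typical set is also the idea behind the lower bound of Xun and Price [21] for unconditional sampling.

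**Particle methods.** Sequential Monte Carlo gives consistent diffusion posterior samplers as the number of particles grows [4, 20], and Strasman et al. [18] prove error bounds for such samplers. Chatterjee and Diaconis [5] showed that one step of importance sampling needs about $e^{\mathrm{KL}}$ samples. We use their truncation idea along the whole path. Our proposal and twisting functions come from an optimized coupling, which is what makes the particle count optimal. The discretization bound adapts the information-theoretic arguments of [11, 17].

**Unique information.** The definition is due to Bertschinger et al. [2], with an equivalent form in [8]. Its decision-theoretic motivation determines when it vanishes. Its value is known to bound secret-key rates [16], but we know of no earlier task whose exact rate it gives for all pairs of channels. The convex dual appears, for finite alphabets, in [12].

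**Decoding.** Prange's algorithm [15] corrects errors in a linear code by repeated calls to an erasure decoder. Its exponent turns out to be a special case of (1); see §4.

## 3 QUID: A Theory of Denoiser Reuse

### 3.1 Which Diffusions Are Covered?

Let $\mathcal A$ be an alphabet of size $q\ge2$. A letter may be a token, a quantized pixel or a whole patch. Channels map $\mathcal A$ to standard Borel spaces. A *garbling* of a channel is obtained by passing its output through a Markov kernel. Two channels are *equivalent* if each is a garbling of the other.

A *noising process* is a Markov chain $(U_t)_{0\le t\le1}$ that runs from $U_1=X$ down to a variable $U_0$ independent of $X$. Its kernels $R_{s|t}$, for $s\le t$, do not depend on the law of $X$. Let $K_{s,t}(\cdot\mid u,x)$ be a version of the law of $U_t$ given $U_s=u$ and $X=x$.

The process is *gradual* if there is a constant $C$ with the following property. For each $h\in(0,\frac12)$, the interval $[0,1]$ can be cut into at most $h^{-C}$ closed cells so that, whenever $s<t$ lie in one cell:

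- **(G1)** $I(X;U_t\mid U_s)\le h$ for every law of $X$;
- **(G2)** outside at most $C$ exceptional cells, $\mathrm{TV}\big(K_{s,t}(\cdot\mid u,x),K_{s,t}(\cdot\mid u,x')\big)\le h$ for all $u,x,x'$.

**Proposition 1 (Standard diffusions are gradual).** *The following processes are gradual.*

*(a) Masking and uniform noise [1]. Here $U_t=X$ with probability $t$. Otherwise $U_t$ is, respectively, a mask symbol or a uniform letter.*

*(b) Gaussian noise, $U_t=S_te(X)+B_t$ for $t<1$. Here $e:\mathcal A\to\mathbb R^m$ is injective, and $B$ is a centered Gaussian process with independent increments and covariance $S_t$. The matrices $S_t$ are continuous and nondecreasing, with $S_0=0$, $\lambda_{\min}(S_t)\to\infty$, and $\operatorname{tr}S_t$ bounded by a polynomial in $\lambda_{\min}(S_t)$. They need not commute.*

From now on fix a gradual process and a measurement channel $Y$. Boldface denotes words of length $d$. The word $\mathbf X$ has an arbitrary unknown prior $p$ on $\mathcal A^d$. The noising process and the measurement act independently on its letters.

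A *denoiser* answers a query $(t,\mathbf u)$ with $d$ laws $\hat m_{t,i}(\mathbf u)$ on $\mathcal A$. It is *$\varepsilon$-accurate* if

$$\mathbb E\,\mathrm{TV}\big(\hat m_{t,i}(\mathbf U_t),\ \mathrm{Law}(X_i\mid \mathbf U_t)\big)\le\varepsilon\qquad\text{for all }t,i.$$

An algorithm knows the channels, receives $\mathbf Y$, makes adaptive queries and outputs $\hat{\mathbf X}$. Its *error* is the total variation distance between the laws of $(\hat{\mathbf X},\mathbf Y)$ and $(\mathbf X,\mathbf Y)$. Let $\mathsf Q_d(\mathcal P,\varepsilon)$ be the least positive number of queries that guarantees error at most $1/3$ for every $p\in\mathcal P$ and every $\varepsilon$-accurate denoiser.

The usual ancestral sampler is our basic tool. Put $h=d^{-3}$ and $\varepsilon_0=d^{-6C-6}$. Let $0=t_0<\dots<t_n=1$ be the cell endpoints, and abbreviate $U_j=U_{t_j}$ and $K_j=K_{t_{j-1},t_j}$. The sampler draws $\mathbf U_0$ from its known law. At step $j$ it makes one query and smooths the answer to $\tilde m_i=(1-\sqrt{\varepsilon_0})\hat m_i+\sqrt{\varepsilon_0}/q$. It then draws the letters of $\mathbf U_j$ independently from $\sum_x\tilde m_i(x)K_j(\cdot\mid U_{j-1,i},x)$. Call its path law $\hat P$, and call the true path law $P$.

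**Proposition 2 (Path accuracy).** *If $\varepsilon\le\varepsilon_0$, then $\mathrm{TV}(P,\hat P)=O(1/d)$. The same holds if both chains are started from a true sample of $\mathbf U_t$, at any time $t$.*

### 3.2 The Matched Level and the Exact Exponent

Let $\pi$ be a law on $\mathcal A$ with full support. By (G1), $I(X;U_t)$ increases continuously from $0$ to $H(X)$. Hence there is a *matched level* $t^*$ with $I(X;U_{t^*})=I(X;Y)$.

**Proposition 3 (The matched level is the bottleneck).** *The function $\mathrm{UI}(U_t\setminus Y)$ is nondecreasing in $t$, the function $\mathrm{UI}(Y\setminus U_t)$ is nonincreasing, and*

$$\mathrm{UI}(U_t\setminus Y)-\mathrm{UI}(Y\setminus U_t)=I(X;U_t)-I(X;Y). \tag{2}$$

*Consequently $E(\pi)=\mathrm{UI}(U_{t^*}\setminus Y)=\mathrm{UI}(Y\setminus U_{t^*})\le\min\{I(X;Y),H(X\mid Y)\}$.*

The *type* of a word is its vector of letter frequencies. Let $\mathcal P_d$ be the class of all priors. Let $\mathcal P_d(\pi)$ consist of those under which the type is within $d^{-1/3}$ of $\pi$ in sup norm with probability at least $1-1/d$.

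**Theorem 1 (Exact query exponent).** *Suppose $\varepsilon_d\le d^{-6C-6}$ and $\log(1/\varepsilon_d)=o(d)$. For every $\pi$ of full support,*

$$\lim_{d\to\infty}\frac{\log \mathsf Q_d(\mathcal P_d(\pi),\varepsilon_d)}{d}=E(\pi),\qquad \lim_{d\to\infty}\frac{\log \mathsf Q_d(\mathcal P_d,\varepsilon_d)}{d}=E^*:=\sup_{\pi}E(\pi),$$

*where the supremum is over laws of full support.*

Theorem 1 is the conjunction of Theorems 2 and 3 below.

### 3.3 The Sampler: Guess, Score, Denoise

The posterior depends only on the joint law of $(\mathbf X,\mathbf Y)$. We are therefore free to treat the measurement noise as correlated with the diffusion noise, and to choose the most useful correlation.

The sampler makes one run for each type $\tau$, using a reference law $\pi$ of full support. For $\mathcal P_d$ it uses every type, with $\pi=(1-1/d)\tau+1/(qd)$. For $\mathcal P_d(\pi)$ it uses the types within $d^{-1/3}$ of $\pi$, with the given $\pi$.

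Within a run, let $k$ be the last grid index with $I(X;U_k)\le I(X;Y)$. Let $V(\cdot\mid x,u)$ be the law of $Y$ given $(X,U_k)=(x,u)$ under an optimal coupling. Define a single-letter law $Q$ by drawing $X\sim\pi$, running the noising chain, and drawing $Y\sim V(\cdot\mid X,U_k)$. For $k\le j\le n$ put

$$\psi_j=\sum_{x}\frac{Q(x\mid u_k,y)}{Q(x\mid u_k)}\,Q(x\mid u_j),\qquad \Psi_j=\prod_{i=1}^d\psi_j(u_{k,i},u_{j,i},y_i),$$

omitting terms whose denominator is zero. Thus $\psi_j$ is the likelihood of $y$ given the path up to level $j$, relative to its likelihood given level $k$.

Let $L$ be the density, on partial paths $(\mathbf u_0,\dots,\mathbf u_k)$, of the absolutely continuous part of $\hat P$ with respect to $Q^{\otimes d}$. It is a product of single-letter density ratios and takes $k$ queries to evaluate. Let $\nu$ be the law of $\mathbf Y$ under the uniform prior. Let $b$ be the $\nu$-density of $\mathbf Y$ under $\pi^{\otimes d}$.

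> **One run, with $N$ particles and observation $\mathbf y$.**
> 1. *Guess.* Draw $N$ independent partial paths $(\mathbf u_0,\dots,\mathbf u_k)$ from $Q^{\otimes d}(\cdot\mid\mathbf y)$.
> 2. *Score.* Give each the weight $w=b(\mathbf y)L/N$.
> 3. *Denoise.* For $j=k,\dots,n-1$, let $Z_j=\sum w\Psi_j$. Draw $N$ parents independently with probabilities $w\Psi_j/Z_j$, and extend each by one step of $\hat P$. Give each child the weight $Z_j/(N\Psi_j(\text{parent}))$. If $Z_j=0$, end the run with no particles.
> 4. Multiply each final weight by $\Psi_n\mathbf 1\{\mathbf u_n\text{ has type }\tau\}$.

The sampler pools all runs, picks a particle with probability proportional to its weight, and outputs its endpoint. If all weights vanish, the output is arbitrary.

**Theorem 2 (Upper bound).** *Let $E=E(\pi)$ for $\mathcal P_d(\pi)$, and let $E=E^*$ for $\mathcal P_d$. If $\varepsilon\le\varepsilon_0$ and $N=\lceil\exp(dE+2d^{3/4})\rceil$, the sampler has error $O(1/d)$. It makes at most $(d+1)^qnN$ queries.*

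Once the single-letter couplings are known, the remaining work consists of $N\,\mathrm{poly}(d)$ arithmetic and single-letter operations.

### 3.4 Hardness: Why No Sampler Does Better

**Theorem 3 (Lower bound).** *Let $\pi$ have full support and let $0<\eta<E(\pi)/5$. There is $c>0$ such that, for all large $d$,*

$$\mathsf Q_d(\mathcal P_d(\pi),e^{-cd})\ \ge\ \tfrac13\,e^{d(E(\pi)-5\eta)}.$$

*This remains true if every query also returns a random word whose law is within $e^{-cd}$ of $\mathrm{Law}(\mathbf X\mid\mathbf U_t)$ in total variation, on average over $\mathbf U_t$.*

The hard prior is a random code that can just be decoded from $\mathbf Y$. Below the matched level, its denoiser can ignore the code. Near and above that level, the denoiser uses a codeword only if the query passes a test against it. The test comes from the dual of the convex program that defines unique information. Genuine noisy samples pass it. A query built from $\mathbf Y$ alone passes it with probability at most about $e^{-dE(\pi)}$.

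### 3.5 Noise Design: What the Exponent Says

**Corollary 1 (Dichotomy).** *If $Y$ is equivalent to some $U_t$, then $\mathsf Q_d(\mathcal P_d,\varepsilon_0)$ is polynomial in $d$. Otherwise $E(\pi)>0$ for every $\pi$ of full support.*

For example, let the letters be patches in $\{0,\dots,255\}^m$. Train with the Gaussian schedule $S_t$ and observe $Y=AX+\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. Then posterior sampling takes polynomially many queries if and only if $A^\top\Sigma^{-1}A=S_t$ for some $t$. Any fixed mismatch in noise color has an exponential price.

**Corollary 2 (Masking is minimax).** *For masking and any measurement channel,*

$$E(\pi)\le\frac{I(X;Y)\,H(X\mid Y)}{H(X)}\le\frac14\log q .$$

*If $q$ is a perfect square, every gradual process has a measurement channel with $E^*\ge\frac14\log q$.*

**Corollary 3 (Operational meaning of unique information).** *Let $Z$ and $Y$ be any two channels, named so that $I(X;Z)\le I(X;Y)$ under $\pi$. Among gradual processes that have $Z$ as a noise level, the smallest exponent $E(\pi)$ for the measurement $Y$ is exactly $\mathrm{UI}(Z\setminus Y)$.*

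By (2), this also determines $\mathrm{UI}(Y\setminus Z)$.

## 4 Closed-Form Evaluation

Take balanced binary data, a masked diffusion, and a measurement that flips each bit with probability $\delta\in(0,\frac12)$. In this section information is measured in bits, and $h_2$ is the binary entropy.

The matched level masks a fraction $a=h_2(\delta)\ge2\delta$ of the letters. Under any coupling, a masked letter is flipped with probability at most $\delta/a$. Fano's inequality therefore gives $H(X\mid U_{t^*},Y)\le a\,h_2(\delta/a)$. Equality holds when all flips are placed at masked positions, independently of $X$. Since $H(X\mid Y)=a$,

$$E=h_2(\delta)\Big[1-h_2\big(\delta/h_2(\delta)\big)\Big].$$

| $\delta$ | 0.01 | 0.05 | 0.11 | 0.25 |
|---|---|---|---|---|
| $I(X;Y)$, the exponent of searching among unconditional samples | 0.919 | 0.714 | 0.500 | 0.189 |
| optimal exponent $E$ | 0.037 | 0.095 | 0.120 | 0.088 |

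This is the exponent of Prange's algorithm for a linear code of rate $1-h_2(\delta)$. Theorem 1 shows that it is attainable for every balanced prior, linear or not. It also shows that no algorithm using only a masked denoiser can improve on it over this class.

## 5 Conclusion

For memoryless measurements on a finite alphabet, the cost of reusing a diffusion model is the unique information between the measurement and the matched noise level. The lower bound counts queries, and its hard denoiser has an exponentially long description. It remains open whether the same constant holds for denoisers given as small networks, and what replaces (1) for measurements that mix all coordinates.

## A Appendix

### A.1 Overview

Logarithms are natural. Constants may depend on $q$, on the channels and on a fixed $\pi$, but not on $d$ or on the prior. Besides the chain rule, data processing, and the inequalities of Pinsker and Fano, we use the following standard facts.

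- **(S1) Types.** There are at most $(d+1)^q$ types. Type $\tau$ has probability at least $(d+1)^{-q}e^{-d\,\mathrm{KL}(\tau\|\pi)}$ under $\pi^{\otimes d}$.
- **(S2) Bernstein's inequality.** A sum of $d$ independent variables with uniformly exponential tails deviates from its mean by $r\le d$ with probability at most $2e^{-cr^2/d}$. The constant depends only on the tail bound.
- **(S3) Random codes** [6, 10, 14]. Draw $M$ independent inputs to a channel whose information density is $\imath$, and transmit a uniformly chosen one. Let $\lambda>0$. On average over the code, the output law is within $\Pr(\imath>\log\lambda)+\frac12\sqrt{\lambda/M}$ in total variation of the output law of a fresh input. Also on average, some decoder errs with probability at most $\Pr(\imath\le\log\lambda)+M/\lambda$.
- **(S4) Minimax.** For a continuous bilinear function on a product of convex sets, one of them compact, the minimum over the compact set commutes with the supremum over the other.
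- **(S5) Kantorovich duality** [19]. For a continuous cost $\phi$ on a product of compact metric spaces, the minimum of $\mathbb E\phi$ over couplings equals the supremum of $\mathbb Ef+\mathbb Eg$ over continuous $f,g$ with $f(u)+g(y)\le\phi(u,y)$.

For any side information $W$, we have $\Pr(-\log\Pr(X\mid W)>r)\le qe^{-r}$. So (S2) applies to logarithms of ratios of conditional probabilities of $X$, with a constant that depends only on $q$.

### A.2 Proofs for Section 3.1 (Diffusions)

**Proof of Proposition 1.** It suffices to obtain (G1) and (G2) with $O(h)$ in place of $h$.

If (G2) holds in a cell, the measures $K(\cdot\mid u,x)$, $x\in\mathcal A$, have a common part of mass at least $1-qh$. Write $mK=\sum_xm(x)K(\cdot\mid u,x)$. Convexity and data processing give

$$\mathrm{KL}(mK\,\|\,m'K)\le qh\,\mathrm{KL}(m\|m'). \tag{3}$$

In particular $I(X;U_t\mid U_s)\le qh\log q$ in that cell. We make only the last cell exceptional. It starts at a time when $X$ can be guessed with error probability $O(h^2)$, so (G1) holds there by Fano's inequality.

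(a) Take the cells $[0,h]$ and $[1-h^2,1]$, with mesh at most $h^4$ between them. For masking, the state changes between $s$ and $t$ with probability at most $(t-s)/(1-s)$. For uniform noise,

$$K_{s,t}(u'\mid u,x)\ \propto\ \Big[\tfrac st\mathbf 1_{u'=u}+\tfrac{1-s/t}{q}\Big]\Big[t\mathbf 1_{u'=x}+\tfrac{1-t}q\Big].$$

In the first cell, the second factor is constant up to a factor $1+O(h)$. In the middle cells, the state changes with probability at most $(1-s/t)/(1-s)\le h$.

(b) The Gaussian bridge formula for matrix schedules [7, Lemma 2] gives $R_{s|t}(\cdot\mid u)=\mathcal N(S_sS_t^+u,\ S_s-S_sS_t^+S_s)$, which does not involve $x$. The forward increment has law $\mathcal N(\Delta S\,e(x),\Delta S)$, where $\Delta S=S_t-S_s$. So (G2) holds when $\operatorname{tr}\Delta S\le h^2$. Start the last cell when $\lambda_{\min}(S_t)=h^{-2}$. The trace is then polynomial in $1/h$, and so is the number of cells. ∎

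**Proof of Proposition 2.** Fix a step $j$ and a position $i$. Let $m$ be the law of $X_i$ given $\mathbf U_{j-1}$. Let $m'$ be its law given $\mathbf U_{j-1}$ and the first $i-1$ letters $\mathbf U_{j,<i}$ of $\mathbf U_j$. By the chain rule,

$$\mathrm{KL}(P\|\hat P)=\sum_{j,i}\mathbb E\,\mathrm{KL}(m'K_j\,\|\,\tilde m K_j).$$

Since $\tilde m\ge\sqrt{\varepsilon_0}/q$ and $\mathbb E\,\mathrm{TV}(m,\tilde m)^2\le4\varepsilon_0$, we have

$$\mathbb E\,\mathrm{KL}(m\|\tilde m)\le\mathbb E\,\chi^2(m\|\tilde m)\le 8q\sqrt{\varepsilon_0}.$$

In a nonexceptional cell, (3) bounds the $(j,i)$ term by

$$qh\,\big[I(X_i;\mathbf U_{j,<i}\mid\mathbf U_{j-1})+8q\sqrt{\varepsilon_0}\big].$$

These mutual informations sum over $j$ to at most $\log q$. In an exceptional cell, the term equals

$$I(U_{j,i};\mathbf U_{j,<i}\mid\mathbf U_{j-1})+\mathbb E\,\mathrm{KL}(mK_j\|\tilde mK_j).$$

Given $(X_i,U_{j-1,i})$, the letter $U_{j,i}$ is independent of the other positions. So the first summand is at most $I(X_i;U_{j,i}\mid U_{j-1,i})\le h$.

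Altogether, for large $d$,

$$\mathrm{KL}(P\|\hat P)\le d\big[(q\log q+C)h+8qn\sqrt{\varepsilon_0}\big]=O(d^{-2}).$$

Pinsker's inequality finishes the proof. Starting at time $t$ only removes some cells and shortens one. ∎

### A.3 Proofs for Section 3.2 (Unique Information)

**Lemma 1 (Attainment and duality).** *The minimum defining $\mathrm{UI}(U\setminus Y)$ is attained. For every $\eta>0$ there are bounded measurable functions $f,g$ such that*

$$\sum_x\pi(x\mid y)\,e^{f(x,u)+g(x,y)}\le1\quad\text{for all }u,y, \tag{4}$$

*and $\mathbb Ef(X,U)+\mathbb Eg(X,Y)\ge\mathrm{UI}(U\setminus Y)-\eta$.*

*Proof.* We have $\mathrm{UI}(U\setminus Y)=\inf I(X;U,Y)-I(X;Y)$. Garbling either channel cannot increase this infimum, so it is the same for equivalent channels. We may therefore replace $U$ and $Y$ by the sufficient statistics $\pi(\cdot\mid U)$ and $\pi(\cdot\mid Y)$. These take values in the simplex, so the couplings form a weakly compact convex set.

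Let $\mathcal H$ be the convex set of continuous functions $\phi(x,u,y)$ with $\sum_xy(x)e^{\phi(x,u,y)}\le1$. For every coupling,

$$I(X;U\mid Y)=\sup_{\phi\in\mathcal H}\mathbb E\phi .$$

This is the Donsker–Varadhan formula, applied conditionally on $(U,Y)$. Bounded test functions can be approximated boundedly and almost everywhere by continuous ones. Subtracting $\log\sum_xy(x)e^{\phi}$ then places them in $\mathcal H$.

The objective is thus lower semicontinuous, and its minimum is attained. By (S4), some $\phi\in\mathcal H$ satisfies $\mathbb E\phi\ge\mathrm{UI}(U\setminus Y)-\eta/2$ under every coupling. Apply (S5) to $\phi(x,\cdot,\cdot)$, separately for each letter $x$. ∎

**Proof of Proposition 3.** Under every coupling,

$$I(X;U_t\mid Y)-I(X;Y\mid U_t)=I(X;U_t)-I(X;Y).$$

This proves (2), and it shows that one coupling is optimal for both unique informations. The first monotonicity is the garbling property noted in Lemma 1.

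For the second, let $s<t$ and take an optimal coupling of $(U_s,Y)$. Draw $Y$ from $(X,U_s)$, independently of the rest of the chain. Since $I(X;U_s\mid U_t)=0$,

$$I(X;Y\mid U_t)\le I(X;Y\mid U_s,U_t)\le I(X,U_t;Y\mid U_s)=I(X;Y\mid U_s). \tag{5}$$

The two monotone functions agree at $t^*$, so $t^*$ attains the maximum in (1). Finally, $I(X;U_{t^*}\mid Y)\le H(X\mid Y)$ under every coupling. The conditionally independent coupling gives $I(X;Y\mid U_{t^*})\le I(X;Y)$. ∎

### A.4 Proofs for Section 3.3 (Upper Bound)

Write $\omega=(\mathbf u_0,\dots,\mathbf u_n)$ and $\mathbf x=\mathbf u_n$, and put $\Lambda=\exp(dE+d^{3/4})$. Let $p(\mathbf x,\mathbf y)$ and $p_Y(\mathbf y)$ be the true densities with respect to $\nu$. Until Step 4 we fix one run, of type $\tau$.

**Step 1 (a likely event).** Let $P\otimes V$ be the law obtained by drawing $\omega\sim P$ and then $\mathbf Y\sim V^{\otimes d}(\cdot\mid\mathbf x,\mathbf u_k)$. Its $(\mathbf X,\mathbf Y)$-marginal is the true one. Its density with respect to $Q^{\otimes d}$ is $p(\mathbf x)/\pi^{\otimes d}(\mathbf x)$. Let $G$ be the event that

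$$Q^{\otimes d}(\mathbf x\mid\mathbf u_k,\mathbf y)\le\Lambda\,Q^{\otimes d}(\mathbf x\mid\mathbf y),\qquad \Psi_n\le\Lambda\Psi_j\quad(k\le j<n). \tag{6}$$

Under $Q^{\otimes d}$, each condition bounds a sum of $d$ independent log-ratios. In the first condition each term has mean $\mathrm{UI}(U_k\setminus Y)$. By (2) and the choice of $k$, this is the smaller of the two unique informations at level $k$. It is therefore at most $E$.

For the other conditions, Bayes' rule gives $\psi_n/\psi_j=Q(x\mid u_k,u_j,y)/Q(x\mid u_j)$. By (5), (2) and (G1), its logarithm has mean

$$I(X;Y\mid U_k,U_j)\le\mathrm{UI}(Y\setminus U_k)\le E+h.$$

Hence (S2) gives $Q^{\otimes d}(G^c)\le2(n+1)e^{-c\sqrt d}$.

The event $G$ is invariant under permutations of the positions. Its conditional probability given $\mathbf x$ is therefore the same for all $\mathbf x$ of type $\tau$. By (S1), this type has probability at least $e^{-O(d^{1/3})}$ under $\pi^{\otimes d}$. It follows that

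$$(P\otimes V)(G^c\mid\mathbf x)\le1/d\quad\text{for all }\mathbf x\text{ of type }\tau\text{ and all large }d. \tag{7}$$

**Step 2 (what the particles estimate).** Define a measure on paths by

$$\Gamma_{\mathbf y}(d\omega)=b(\mathbf y)\,L(\omega_{\le k})\,Q^{\otimes d}(d\omega_{\le k}\mid\mathbf y)\,\hat P(d\omega_{>k}\mid\omega_{\le k}).$$

Then

$$\nu(d\mathbf y)\,\Gamma_{\mathbf y}(d\omega)=\hat P^{\rm ac}(d\omega)\,Q^{\otimes d}(d\mathbf y\mid\mathbf u_k),$$

where $\hat P^{\rm ac}$ is the restriction of $\hat P$ to a set of full $Q^{\otimes d}$-measure, and hence of full $P$-measure. The definition of $\psi_j$ gives $\int\Psi_j\,Q^{\otimes d}(d\mathbf y\mid\mathbf u_k)\le1$. Writing $F=\Psi_n\mathbf 1\{\text{type}=\tau\}$, we obtain

$$\int\Gamma_{\mathbf y}(\Psi_j)\,d\nu\le1,\qquad\int\Gamma_{\mathbf y}(F)\,d\nu\le\hat P(\text{type}=\tau). \tag{8}$$

For the analysis only, truncate $F$ to

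$$F^\circ=F\,\mathbf 1_G\,\frac{d(P\wedge\hat P)}{d\hat P}\ \le\ F.$$

We have $\Psi_n\,Q^{\otimes d}(d\mathbf y\mid\mathbf u_k)=V^{\otimes d}(d\mathbf y\mid\mathbf x,\mathbf u_k)$ for $P$-almost every path. Therefore

$$F^\circ\,\nu(d\mathbf y)\,\Gamma_{\mathbf y}(d\omega)=\mathbf 1\{\text{type}=\tau\}\,\mathbf 1_G\,\big((P\wedge\hat P)\otimes V\big). \tag{9}$$

**Step 3 (a martingale).** Let $\beta_j=\mathbb E_{\hat P}[F^\circ\mid\omega_{\le j}]$, with $\mathbf y$ fixed. Let $\gamma_j$ be the weighted particle measure at level $j$, before the final multiplication by $F$. Put $M_j=\gamma_j(\beta_j)$ and $\bar M(\mathbf y)=\Gamma_{\mathbf y}(F^\circ)$. By (8), $\int\bar M\,d\nu\le1$.

First consider the guessing step. The $(\omega_{\le k},\mathbf y)$-marginal of (9) has density $L\beta_k$ with respect to $Q^{\otimes d}$. The measure (9) is at most $\mathbf 1_G\,(P\otimes V)$. Under $Q$, conditioning on $(U_{\le k},Y)$ gives the same law of $X$ as conditioning on $(U_k,Y)$. So the first condition in (6) gives, almost everywhere,

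$$L\beta_k\le\Lambda\sum_{\mathbf x}\frac{p(\mathbf x)}{\pi^{\otimes d}(\mathbf x)}\,Q^{\otimes d}(\mathbf x\mid\mathbf y)=\Lambda\,\frac{p_Y(\mathbf y)}{b(\mathbf y)}.$$

Thus $M_k$ is an average of $N$ independent variables in $[0,\Lambda p_Y]$ with mean $\bar M$. Hence

$$\mathbb E|M_k-\bar M|\le\sqrt{\Lambda\,p_Y\bar M/N}.$$

Next consider a denoising step. The remaining conditions in (6) give $F^\circ\le\Lambda\Psi_j$. Hence both $\beta_j$ and $\beta_{j+1}$ are at most $\Lambda\Psi_j$. In particular, particles that cannot be chosen as parents contribute nothing to $M_j$. Given the past, $M_{j+1}$ is therefore an average of $N$ independent variables $Z_j\beta_{j+1}/\Psi_j$, which lie in $[0,\Lambda Z_j]$ and have mean $M_j$.

By induction, $\mathbb E\gamma_j$ is at most the corresponding marginal of $\Gamma_{\mathbf y}$. So $\mathbb EZ_j\le\Gamma_{\mathbf y}(\Psi_j)$, and

$$\mathbb E|M_{j+1}-M_j|\le\mathbb E\sqrt{\Lambda Z_jM_j/N}\le\sqrt{\Lambda\,\Gamma_{\mathbf y}(\Psi_j)\,\bar M/N}.$$

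Summing over $j$, and using Cauchy–Schwarz in $\mathbf y$ together with (8), gives

$$\int\mathbb E\,|\gamma_n(F^\circ)-\bar M|\,d\nu\le(n+1)\sqrt{\Lambda/N}. \tag{10}$$

**Step 4 (pooling).** Let $\mu$ be the random measure on $\mathcal A^d$ given by the final weights of all runs. Let $\mu^\circ\le\mu$ be the same measure with $F^\circ$ in place of $F$. Write $|\mu|$ for total mass.

By (9), $\mathbb E\mu^\circ(\mathbf x)\le p(\mathbf x,\mathbf y)$. By (7), (9) and Proposition 2,

$$\int\mathbb E|\mu^\circ|\,d\nu\ge1-\epsilon_1,\qquad\epsilon_1=O(1/d).$$

Here $\epsilon_1$ includes the probability of the omitted types. By (8), $\int\mathbb E|\mu|\,d\nu\le1$. Consequently $\|\mathbb E\mu-p\|_1\le2\epsilon_1$, where the norm sums over $\mathbf x$ and integrates over $\mathbf y$. Adding (10) over the runs gives

$$\int\mathbb E\big|\,|\mu|-p_Y\big|\,d\nu\le2\epsilon_1+(d+1)^q(n+1)\sqrt{\Lambda/N}=O(1/d). \tag{11}$$

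The pair $(\hat{\mathbf X},\mathbf Y)$ has density $p_Y\,\mathbb E[\mu/|\mu|]$. Moreover,

$$\sum_{\mathbf x}\Big|p_Y\frac{\mu(\mathbf x)}{|\mu|}-\mu(\mathbf x)\Big|=\big|p_Y-|\mu|\big|.$$

This also holds when $\mu=0$, with the arbitrary output law in place of $\mu/|\mu|$. By (11), the output density is within $O(1/d)$ of $\mathbb E\mu$, and hence of $p$. This proves Theorem 2. ∎

### A.5 Proofs for Section 3.4 (Lower Bound)

Write $E=E(\pi)$. Choose $s$ with $I(X;U_s)=I(X;Y)-2\eta$. By Proposition 3,

$$\mathrm{UI}(U_s\setminus Y)=\mathrm{UI}(Y\setminus U_s)-2\eta\ge E-2\eta.$$

Take $f,g$ from Lemma 1 for the pair $(U_s,Y)$. Their means satisfy $\bar f+\bar g\ge E-3\eta$. For $t\ge s$ put

$$f_t(x,u)=\int f(x,v)\,R_{s|t}(dv\mid u).$$

By Jensen's inequality, $(f_t,g)$ satisfies (4). The function $\varphi(x)=\mathbb E[f_t(x,U_t)\mid X=x]$ does not depend on $t$, and its mean is $\bar f$.

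**Step 1 (the instance).** Draw $M=\lceil e^{d(I(X;Y)-\eta)}\rceil$ independent codewords from $\pi^{\otimes d}$. The prior is the law of $\mathbf X=\mathbf c^J$, where the index $J$ is uniform. For $t\ge s$, call a codeword $\mathbf c$ *visible* from $(t,\mathbf u)$ if

$$\sum_if_t(c_i,u_i)\ge d(\bar f-\eta).$$

The denoiser is defined as follows.

- For $t<s$, it returns the laws $\pi(\cdot\mid U_t=u_i)$.
- For $t\ge s$, it weights each visible codeword by its likelihood $\prod_i\pi(c_i\mid U_t=u_i)/\pi(c_i)$, normalizes, and returns the marginals. If the total weight is zero, it returns a fixed answer.

**Step 2 (the instance is valid).** Each statement in this step holds with probability $1-o(1)$ over the code, by Markov's inequality. The constant $c>0$ may decrease from line to line.

The prior lies in $\mathcal P_d(\pi)$. Indeed, by (S2), a codeword has a distant type with probability $e^{-\Omega(d^{1/3})}$.

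By (S2) again, all but a fraction $e^{-cd}$ of the codewords satisfy $\sum_i\varphi(c_i)\ge d(\bar f-\eta/2)$. Each of these is visible from its own noisy version with probability at least $1-e^{-cd}$, uniformly in $t\ge s$. Restricting the posterior to the visible codewords changes it, in total variation, by at most the posterior mass of the invisible ones. The expectation of that mass is the probability that $\mathbf c^J$ is invisible. So the denoiser is $e^{-cd}$-accurate for all $t\ge s$.

For $t<s$, apply (S3) to the channel $\mathbf X\mapsto(X_i,\mathbf U_s)$, with $\log\lambda=d(I(X;Y)-\frac32\eta)$. Its information density is a sum of independent terms with total mean $dI(X;U_s)+O(1)$. Hence, for every $i$, the law of $(X_i,\mathbf U_s)$ is within $e^{-cd}$ of its law under $\pi^{\otimes d}$. By data processing, the same holds for $(X_i,\mathbf U_t)$ for all $t<s$. The expected distance between two conditional laws is at most twice the distance between the joint laws. So the denoiser is accurate here too.

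Finally, apply the decoding bound in (S3) with $\log\lambda=d(I(X;Y)-\eta/2)$. It gives a decoder $D$ with $\Pr(D(\mathbf Y)=\mathbf X)=1-o(1)$.

An algorithm of error at most $1/3$ thus outputs $D(\mathbf Y)$ with probability at least $2/3-o(1)$. Averaging over the code,

$$\Pr(\hat{\mathbf X}=\mathbf c^J)\ge2/3-o(1). \tag{12}$$

**Step 3 (the true codeword stays hidden).** Let the algorithm have query budget $T$, enforced on every oracle. Run it a second time with the same $\mathbf Y$ and the same coins, but delete codeword $J$ from the denoiser. The two runs agree unless $\mathbf c^J$ is visible from some query of the second run.

Condition on $\mathbf Y$, $J$, the coins and the other codewords. This fixes the queries and the output of the second run, while $\mathbf c^J$ has law $\prod_i\pi(\cdot\mid Y_i)$. Let $B$ be the event that

$$\sum_ig(c^J_i,Y_i)\ge d(\bar g-\eta)\quad\text{and}\quad\prod_i\pi(c^J_i\mid Y_i)\le e^{-d(H(X\mid Y)-\eta)}.$$

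Its unconditional probability is $1-o(1)$.

For a fixed query $(t,\mathbf u)$ with $t\ge s$, inequality (4) and independence give

$$\mathbb E\exp\sum_i\big[f_t(c_i^J,u_i)+g(c^J_i,Y_i)\big]\le1.$$

By Markov's inequality, the conditional probability that $B$ holds and $\mathbf c^J$ is visible from this query is at most

$$e^{-d(\bar f+\bar g-2\eta)}\le e^{-d(E-5\eta)}.$$

The conditional probability that $B$ holds and $\mathbf c^J$ equals the fixed output is at most $e^{-d(H(X\mid Y)-\eta)}$. This is $o(1)$, because $H(X\mid Y)\ge E>\eta$. Therefore

$$\Pr(\hat{\mathbf X}=\mathbf c^J)\le Te^{-d(E-5\eta)}+o(1).$$

Comparison with (12) gives the stated bound.

**Step 4 (full posterior samples).** For $t\ge s$, let the oracle also return a draw from its weighted visible codewords. For $t<s$, let it first draw $\mathbf u'$ from the law of $\mathbf U_s$ given $\mathbf U_t=\mathbf u$ under $\pi^{\otimes d}$. It then returns a draw for the query $(s,\mathbf u')$.

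By Step 2, both kinds of answer are $e^{-cd}$-accurate. Include the oracle's coins in the conditioning of Step 3. Each query then still triggers a single visibility test, and the argument is unchanged. This proves Theorem 3. ∎

### A.6 Proofs for Section 3.5 (Noise Design)

**Proof of Corollary 1.** Suppose $Y$ is equivalent to $U_t$. Garble each $Y_i$ into a copy of $U_t$. This loses no information under an input law of full support, so the copy is a sufficient statistic for $X_i$. The posterior given $\mathbf Y$ therefore equals the posterior given the copy of $\mathbf U_t$. Proposition 2 samples from it with $n$ queries.

Conversely, suppose $E(\pi)=0$. Then an optimal coupling has $I(X;U_{t^*}\mid Y)=I(X;Y\mid U_{t^*})=0$. Since $\pi$ has full support, each channel is a garbling of the other.

In the patch example, the sufficient statistic $A^\top\Sigma^{-1}Y$ has law $\mathcal N(SX,S)$, where $S=A^\top\Sigma^{-1}A$. Equivalent channels have the same KL divergence between the outputs of any two letters $x,x'$. Here that divergence is $\frac12(x-x')^\top S(x-x')$, and these numbers determine $S$. ∎

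**Proof of Corollary 2.** For masking, $t^*=I(X;Y)/H(X)$. An independent mask gives $I(X;U_{t^*}\mid Y)=t^*H(X\mid Y)$, which is the first inequality. The second follows from $I(X;Y)+H(X\mid Y)=H(X)\le\log q$.

For the converse, write a uniform letter as a pair $(X',X'')$ of independent uniform halves. The measurements $Y=X'$ and $Y=X''$ have the same matched level $U$, and $H(X\mid U)=\frac12\log q$. Both measurements are deterministic, so their couplings with $U$ are unique. Their exponents add up to

$$\log q-H(X''\mid U,X')-H(X'\mid U,X'')\ \ge\ \log q-H(X\mid U)=\tfrac12\log q.$$

So one of them is at least $\frac14\log q$. ∎

**Proof of Corollary 3.** If $Z$ is a noise level, (1) and (2) give $E(\pi)\ge\mathrm{UI}(Z\setminus Y)$.

To attain this value, draw $(Z,Y)$ given $X$ from an optimal coupling. Reveal $Z$, then this copy of $Y$, then $X$, at independent uniform times in the three thirds of $[0,1]$. Each third is a masking process, so the whole process is gradual, with three exceptional cells. It has both $Z$ and $(Z,Y)$ as noise levels.

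The matched level can be taken no later than the level $(Z,Y)$. At that level, couple the measurement to equal the revealed copy of $Y$. Proposition 3 then gives $E(\pi)\le I(X;Z\mid Y)=\mathrm{UI}(Z\setminus Y)$. ∎
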